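# Sharp mesh-uniform error bounds for Lift & Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lift & Learn fits a quadratic reduced model to snapshots of a nonlinear PDE, after mapping them to variables in which the dynamics are quadratic. Qian, Kramer, Peherstorfer and Willcox bounded the residual of this fit by the truncation error plus a multiple of the whole tail of the snapshot singular values. Their multiplier grows with the mesh resolution and the number of snapshots. We prove a bound whose constant is independent of both, and of the reduced dimension $r$. Only the first $r$ discarded singular values enter, with exponent $1-\mu/\ell$, where $\ell$ is the Sobolev regularity of the data and $\mu$ is the highest order of a derivative applied to an auxiliary variable. The exponent is optimal, and so is the number of singular values up to a constant factor. We also show that a learned model with zero residual can blow up arbitrarily fast. For lifted systems satisfying a Gårding inequality, a convex modification of the fit predicts smooth solutions at nearly the projection error, including for initial conditions outside the training set.

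## 1. Introduction

Reduced models are most needed when the full model is finely resolved, so their error bounds should survive mesh refinement. This paper proves such bounds for Lift & Learn [1]. That method combines quadratic lifting [3], proper orthogonal decomposition (POD) and operator inference [2] to learn a reduced model from a solver for the original nonlinear equation.

The main theorem of [1] concerns the root mean square residual $\rho$ of the fit to $K$ snapshots. In the normalization of Section 2, with the truncation error written as $h^p$, it states

$$\rho\le C_0h^p+(C_1+C_2)\sqrt K\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.\tag{1}$$

Here $\sigma_i$ are the POD singular values, and $C_1,C_2$ are Lipschitz constants of discretized differential operators. For a diffusion equation their a priori size is $h^{-2}$. At fixed $r$, the bound therefore deteriorates as the mesh or the sampling is refined.

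Other analyses of operator inference address different questions. Re-projection recovers the intrusive operators exactly when the full model is polynomial and the data matrix has full rank [4]. The work in [5] treats known non-polynomial terms, with convergence as $r$ approaches the full dimension. In [6], Lift & Learn is formulated for smooth maps of a Hilbert space into itself. Prediction errors are bounded for linear systems in [7, 8]. The bound in [9] covers gradient systems, but contains the least-squares residual and Lipschitz constants of the learned model. Stability is promoted or enforced in [10, 11]. We know of no mesh-uniform version of (1), and of no mesh-uniform a priori bound on the trajectories of a learned lifted model.

Our proofs borrow several ideas. Measuring POD errors in a second, stronger norm follows Singler [12]. Trading time regularity for pointwise POD bounds follows García-Archilla and Novo [13]. Lemma 3 adapts the separation of variables used for Schur multipliers by Birman and Solomyak [14]. Convex Jacobian constraints in system identification appear in [15], and stable Galerkin projection in an energy inner product in [16].

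The new results are:

1. the bound
$$\rho\le Ch^p+C\Big(\sum_{i=r+1}^{2r}\sigma_i^2\Big)^{\frac12(1-\mu/\ell)}$$
for the unmodified method, with $C$ independent of $h$, $K$ and $r$ (Theorem 1);
2. a matching lower bound for every $\mu$ (Theorem 2); and
3. a mesh-uniform bound on the prediction error of a convexly constrained version of the method (Theorem 3), together with an example in which the unmodified method violates it.

Section 2 recalls the method. Section 3 analyzes the residual, and Section 4 the prediction error. Section 5 treats the two examples of [1]. For the FitzHugh–Nagumo system the first term of the bound disappears, and for the Euler equations the second does.

## 2. Lifting and operator inference

### 2.1. Lifting transformations

Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^d$ or a flat torus. Consider the PDE $\partial_ts=f(s)$ for a field with values in an open set $\mathcal S\subset\mathbb R^{d_s}$.

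**Definition 1** (after [1]). A *quadratic lifting* consists of an open set $\mathcal W\subset\mathbb R^{d_w}$, smooth maps $\mathcal T:\mathcal S\to\mathcal W$ and $\mathcal T^\dagger:\mathcal W\to\mathcal S$ with $\mathcal T^\dagger\circ\mathcal T=\mathrm{id}$, and an operator $Q$ such that
$$\mathcal J(s)f(s)=Q(\mathcal T(s))$$
for all smooth fields $s$. Here $\mathcal J$ is the Jacobian of $\mathcal T$. Each component of $Q(w)$ is a polynomial of degree at most two in $w$ and its spatial derivatives, with coefficients smooth on $\overline\Omega$.

Put $\Phi=\mathcal T\circ\mathcal T^\dagger$. This map fixes every lifted state.

**Definition 2.** Component $i$ is *auxiliary* if $\Phi_i(v)\not\equiv v_i$. Let $Q^\circ$ consist of the terms of $Q$ that contain an auxiliary component, and let $m$ be its differential order. The *auxiliary order* $\mu\le m$ is the highest order of a derivative applied to an auxiliary component. If $Q^\circ=0$, set $m=\mu=0$.

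The original equation defines the vector field $F(v)=\mathcal J(\mathcal T^\dagger v)f(\mathcal T^\dagger v)=Q(\Phi(v))$. It differs from $Q$ by

$$G(v)=F(v)-Q(v)=Q^\circ(\Phi(v))-Q^\circ(v).\tag{2}$$

The proof of (1) estimates the discrete versions of $F$ and $Q$ separately. We use the cancellation in (2).

### 2.2. Training data and least-squares problem

Write $\bar v$ for the values of a field $v$ at nodes $x_1,\dots,x_n$. Grid vectors carry the norm $\|\mathbf v\|_h^2=n^{-1}\sum_l|\mathbf v(x_l)|^2$.

For vectors $\mathbf z_1,\dots,\mathbf z_K$, let $[\mathbf z_k]$ be the linear map $g\mapsto K^{-1/2}\sum_kg_k\mathbf z_k$ on $\mathbb R^K$. Its Hilbert–Schmidt norm is the root mean square of the $\mathbf z_k$. For a linear map $Z$, let $\|Z\|_{(j)}^2$ be the sum of its $j$ largest squared singular values. By Ky Fan's principle,

$$\|Z\|_{(j)}^2=\max_{g_1,\dots,g_j}\sum_i\|Zg_i\|^2=\max_{\Pi}\|\Pi Z\|_{\rm HS}^2,\tag{3}$$

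where the $g_i$ are orthonormal and $\Pi$ is an orthogonal projector of rank $j$. This defines a norm that does not increase under composition with contractions.

Let $w_k=\mathcal T(s_k)$ be the lifted snapshots and $\mathbf W=[\bar w_k]$. Denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$, extended by zero. For $1\le r\le\operatorname{rank}\mathbf W$, let $\mathbf U_r$ and $\mathbf V_r$ contain its leading left and right singular vectors, and put $\mathbf P_r=\mathbf U_r\mathbf U_r^*$. Define
$$\mathbf e_k=(I-\mathbf P_r)\bar w_k,\qquad \mathbf E=[\mathbf e_k],\qquad \varepsilon_j=\|\mathbf E\|_{(j)}=\Big(\sum_{i=r+1}^{r+j}\sigma_i^2\Big)^{1/2}.$$

Let $\mathbf f$ be the available discretization of $f$. Put $\mathbf F(\mathbf v)=\mathcal J(\mathcal T^\dagger\mathbf v)\mathbf f(\mathcal T^\dagger\mathbf v)$, with $\mathcal J$ and $\mathcal T^\dagger$ acting node by node. Lift & Learn forms the data
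$$\hat w_k=\mathbf U_r^*\bar w_k,\qquad \hat w_k'=\mathbf U_r^*\mathbf F(\mathbf P_r\bar w_k)$$
and solves

$$\rho^2=\min_q\frac1K\sum_k|q(\hat w_k)-\hat w_k'|^2,\qquad q(z)=\hat{\mathbf A}z+\hat{\mathbf H}(z\otimes z).\tag{4}$$

A constant term is included in $q$ if $Q$ has one. The objective in [1] is $n$ times the one in (4).

For a minimizer $\hat q$, the residual matrix is $\mathbf R=[\hat w_k'-\hat q(\hat w_k)]$. It has $r$ rows, so $\rho=\|\mathbf R\|_{(r)}$.

## 3. Finite difference analysis

### 3.1. Grids, data and consistency

Put $a=\lfloor d/2\rfloor+1$. Fix $\nu\ge0$ and integers $b\ge m+a$ and $\ell>(1+\nu/2)b$. Nodes are *quasi-uniform with spacing $h$* if every point of the domain is within $h$ of a node and distinct nodes are at least $ch$ apart, for a fixed $c>0$.

**(A1)** The nodes are quasi-uniform with spacing $h$. There is a closed subspace $\mathcal X\subset H^\ell(\Omega)^{d_w}$ in which every grid vector $\mathbf v$ has an interpolant of norm at most $Ch^{-\ell}\|\mathbf v\|_h$.

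Disjoint scaled bump functions give such interpolants when $\mathcal X$ is the whole space. They also do so when $\mathcal X$ imposes homogeneous boundary conditions and the nodes stay a distance $ch$ from the boundary.

**(A2)** The snapshots belong to a set $\mathcal M\subset\mathcal X$ of lifted fields with $H^\ell$ norm at most $M_0$ and values in a fixed compact subset of $\mathcal W$.

**(A3)** For every $k$ and $0<\delta\le1$, at least $c_0\delta^\nu K$ indices $k'$ satisfy $\|\bar w_{k'}-\bar w_k\|_h\le\delta$.

Every data set satisfies (A3) with $\nu=0$ and $c_0=1/K$. Suppose instead that $L$ Lipschitz trajectories are sampled at the same equispaced times. Counting neighboring times then gives $\nu=1$ and $c_0\asymp1/L$, whatever the time step.

Choose $0<\eta\le1$ so that all fields within $H^b$-distance $\eta$ of $\mathcal M$ take values in a fixed compact subset of $\mathcal W$. Let $\mathcal B$ be the set of those fields that lie in $\mathcal X$. For any discrete map $\mathbf Q$ with the same polynomial form as $q$, define
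$$\tau=\sup_{v\in\mathcal B}\big\|\mathbf F(\bar v)-\mathbf Q(\bar v)-\overline{G(v)}\big\|_h .$$
If $\mathbf F$ and $\mathbf Q$ approximate $F$ and $Q$ to order $p$ uniformly on $\mathcal B$, then $\tau\le Ch^p$. Taylor expansion gives this for standard finite difference schemes when $b$ is large enough. Errors common to $\mathbf F$ and $\mathbf Q$ cancel in $\tau$. As in [1], the map $\mathbf Q$ need not be implemented.

Compared with [1], we assume a smooth lifting, a quantitative regularity bound, and consistency near the data as well as on it. We assume no Lipschitz bounds on the discrete operators. We also prove that the reverse lifting is defined at the projected snapshots, which [1] assumes.

From now on $h$ is sufficiently small. Constants depend only on the fixed quantities in the assumptions, and never otherwise on $n$, $K$ or $r$.

### 3.2. Theoretical results

We use the interpolation inequality $\|u\|_{H^i}\le C\|u\|_{L^2}^{1-i/\ell}\|u\|_{H^\ell}^{i/\ell}$, and the standard bounds for products and smooth compositions in $H^i$ with $i>d/2$. For quasi-uniform nodes and an integer $i>d/2$, we also have

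$$\|u\|_{L^2}\le C\big(\|\bar u\|_h+h^i\|u\|_{H^i}\big),\qquad \|\bar u\|_h\le C\big(\|u\|_{L^2}+h^i\|u\|_{H^i}\big).\tag{5}$$

The first is the sampling inequality of [17] for bounded Lipschitz domains; on a torus, apply it to a period cell. For the second, extend $u$ to $\mathbb R^d$, apply the scaled Sobolev embedding on disjoint balls around the nodes, and sum using $n\asymp h^{-d}$.

Let $\mathcal I\mathbf v$ be the interpolant of $\mathbf v$ of least norm in $\mathcal X$. The map $\mathcal I$ is linear. Put $\|\mathbf v\|_i=\|\mathcal I\mathbf v\|_{H^i}$, so that $\|\bar v\|_\ell\le\|v\|_{H^\ell}$ for $v\in\mathcal X$.

**Lemma 1.** *For integers $0\le i\le\ell$ and $|\alpha|\le\min(i,\ell-a)$,*
$$\|\mathbf v\|_i+\big\|\overline{\partial^\alpha\mathcal I\mathbf v}\big\|_h\le C\|\mathbf v\|_h^{1-i/\ell}\|\mathbf v\|_\ell^{i/\ell}.$$
*Moreover, $\|v-\mathcal I\bar v\|_{H^i}\le Ch^{\ell-i}\|v\|_{H^\ell}$ for $v\in\mathcal X$.*

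*Proof.* By (A1), $h^\ell\|\mathbf v\|_\ell\le C\|\mathbf v\|_h$. Hence (5) gives $\|\mathbf v\|_0\le C\|\mathbf v\|_h$, and interpolation bounds $\|\mathbf v\|_i$.

If $|\alpha|=i$, the second inequality in (5) gives
$$\big\|\overline{\partial^\alpha\mathcal I\mathbf v}\big\|_h\le C\|\mathbf v\|_i+C\big(h^\ell\|\mathbf v\|_\ell\big)^{1-i/\ell}\|\mathbf v\|_\ell^{i/\ell},$$
which suffices. The case $|\alpha|<i$ follows because $\|\mathbf v\|_h\le C\|\mathbf v\|_\ell$.

Finally, $v-\mathcal I\bar v$ vanishes at the nodes and has $H^\ell$ norm at most $2\|v\|_{H^\ell}$. Apply (5) and interpolate. ∎

The next lemma shows that POD projection preserves smoothness, first on average and then for each snapshot.

**Lemma 2.** *(i) For orthonormal $g_1,\dots,g_j\in\mathbb R^K$,*
$$\sum_i\|\mathbf Eg_i\|_h^2\le\varepsilon_j^2,\qquad\sum_i\|\mathbf Eg_i\|_\ell^2\le M_0^2.$$
*(ii) If $\sigma_{r+1}\le1$, then $\max_k\|\mathbf e_k\|_b\le C\sigma_{r+1}^{\,2/(2+\nu)-b/\ell}$.*

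*Proof.* (i) The first bound is (3). As a map into the norm $\|\cdot\|_\ell$, the operator $\mathbf W$ has Hilbert–Schmidt norm at most $M_0$. So does $\mathbf E=\mathbf W(I-\mathbf V_r\mathbf V_r^\top)$, which gives the second bound.

(ii) We may assume $\sigma_{r+1}>0$. Fix $k$ and put $\delta_i=2^{-i}\sigma_{r+1}^{2/(2+\nu)}$. Let $\mathbf a_i$ be the average of $\mathbf e_{k'}$ over the indices with $\|\bar w_{k'}-\bar w_k\|_h\le\delta_i$.

If there are $K_i$ such indices, then $\mathbf a_i=(K/K_i)^{1/2}\mathbf Eg$ for a unit vector $g$. By (A3) and (i),
$$\|\mathbf a_i\|_\ell\le C\delta_i^{-\nu/2},\qquad\|\mathbf a_0\|_h\le C\delta_0^{-\nu/2}\sigma_{r+1}=C\delta_0 .$$
Since $I-\mathbf P_r$ is a contraction, $\|\mathbf a_i-\mathbf e_k\|_h\le\delta_i$. There are finitely many snapshots, so $\mathbf a_i=\mathbf e_k$ for large $i$. Lemma 1 now gives
$$\|\mathbf e_k\|_b\le\|\mathbf a_0\|_b+\sum_{i\ge0}\|\mathbf a_{i+1}-\mathbf a_i\|_b\le C\sum_{i\ge0}\delta_i^{\,1-(1+\nu/2)b/\ell}.$$
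The exponent is positive, and summing the series proves the claim. ∎

Multiplying each column of a matrix by a different smooth function can change its singular values. The following lemma controls this change.

**Lemma 3.** *If the matrix fields $B_k$ satisfy $\|B_k\|_{H^a}\le1$, then for all grid vectors $\mathbf z_k$ and all $j$,*
$$\big\|[\bar B_k\mathbf z_k]\big\|_{(j)}\le C\big\|[\mathbf z_k]\big\|_{(j)}.$$

*Proof.* By the triangle inequality, we may assume that the $B_k$ have a single nonzero entry, in a fixed position. Extend this entry to a periodic function on a cube containing $\Omega$. Expand it as $\sum_\xi c_{k\xi}\phi_\xi$ in real trigonometric functions with $|\phi_\xi|\le1$. Then $\sum_\xi(1+|\xi|)^{2a}c_{k\xi}^2\le C$, and the series converges uniformly.

Thus $\bar B_k=\sum_\xi c_{k\xi}\mathbf X_\xi$, where the $\mathbf X_\xi$ are contractions independent of $k$. For an orthogonal projector $\Pi$ of rank $j$, the Cauchy–Schwarz inequality gives
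$$\frac1K\sum_k\|\Pi\bar B_k\mathbf z_k\|_h^2\le C\sum_\xi(1+|\xi|)^{-2a}\big\|\Pi\mathbf X_\xi[\mathbf z_k]\big\|_{\rm HS}^2\le C\big\|[\mathbf z_k]\big\|_{(j)}^2,$$
because $2a>d$. Maximize over $\Pi$. ∎

Let $q_{\rm int}(z)=\mathbf U_r^*\mathbf Q(\mathbf U_rz)$ be the intrusive lifted model.

**Theorem 1.** *Assume (A1)–(A3). There are $\sigma_*>0$ and $C$, independent of $n$, $K$ and $r$, with the following property. If $\sigma_{r+1}\le\sigma_*$, then the data $\hat w_k'$ are well defined and*
$$\|\mathbf R\|_{(j)}\le\tau+C\varepsilon_j^{\,1-\mu/\ell}\qquad(1\le j\le r).$$
*In particular,*

$$\rho\le\tau+C\Big(\sum_{i=r+1}^{2r}\sigma_i^2\Big)^{\frac12(1-\mu/\ell)},\qquad\|\mathbf R\|_2\le\tau+C\sigma_{r+1}^{\,1-\mu/\ell}.\tag{6}$$

*The same bounds hold with $[\hat q(\hat w_k)-q_{\rm int}(\hat w_k)]$ in place of $\mathbf R$. If there are no auxiliary components, one may take $C=0$. The constant $c_0$ in (A3) affects only $\sigma_*$.*

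*Proof.* Put $u_k=\mathcal I\mathbf e_k$ and $v_k=w_k-u_k$, so that $\bar v_k=\mathbf P_r\bar w_k$. By Lemma 2(ii), we can choose $\sigma_*$ so that $\|u_k\|_{H^b}\le\eta$ for all $k$. This is the only use of (A3). The segment from $w_k$ to $v_k$ then lies in $\mathcal B$, so the data are well defined.

*Reduction to $G$.* Let $\Pi$ be the orthogonal projector in $\mathbb R^K$ onto the span of the regressors in (4). Then $[\hat q(\hat w_k)]=[\hat w_k']\Pi$, and $[q_{\rm int}(\hat w_k)]$ is unchanged by right multiplication with $\Pi$. With $\mathbf Z=[(\mathbf F-\mathbf Q)(\bar v_k)]$, it follows that
$$\mathbf R=\mathbf U_r^*\mathbf Z(I-\Pi),\qquad[\hat q(\hat w_k)-q_{\rm int}(\hat w_k)]=\mathbf U_r^*\mathbf Z\Pi .$$
Both have $\|\cdot\|_{(j)}$ norm at most
$$\|\mathbf Z\|_{(j)}\le\tau+\big\|[\overline{G(v_k)}]\big\|_{(j)}.$$
If there are no auxiliary components, then $G=0$ and we are done.

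*Structure of $G$.* Since $\Phi(w_k)=w_k$,
$$c_k:=\Phi(v_k)-v_k=N_ku_k,\qquad N_k=\int_0^1\big(I-D\Phi(w_k-tu_k)\big)\,dt .$$
The fields $N_k$ and $c_k$ are uniformly bounded in $H^b$. Because $Q^\circ$ is quadratic, (2) gives the exact identity
$$G(v_k)=DQ^\circ(v_k+c_k/2)\,c_k .$$
Only the auxiliary components of $c_k$ are nonzero, so this expression differentiates $c_k$ at most $\mu$ times. Its coefficients are bounded in $H^{b-m}\subset H^a$. Substitute $c_k=N_ku_k$ and apply the product rule. Since $H^a$ is an algebra,

$$G(v_k)=\sum_{|\alpha|\le\mu}B_{\alpha,k}\,\partial^\alpha u_k,\qquad\|B_{\alpha,k}\|_{H^a}\le C.\tag{7}$$

*Estimate.* For orthonormal $g_1,\dots,g_j$ and $|\alpha|\le\mu$, Lemma 1, Hölder's inequality and Lemma 2(i) give
$$\sum_i\big\|\overline{\partial^\alpha\mathcal I\mathbf Eg_i}\big\|_h^2\le C\Big(\sum_i\|\mathbf Eg_i\|_h^2\Big)^{1-\mu/\ell}\Big(\sum_i\|\mathbf Eg_i\|_\ell^2\Big)^{\mu/\ell}\le C\varepsilon_j^{\,2(1-\mu/\ell)}.$$
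By (3), $\|[\overline{\partial^\alpha u_k}]\|_{(j)}\le C\varepsilon_j^{1-\mu/\ell}$. Applying Lemma 3 to each term of (7) completes the proof. ∎

Thus stiffness in the original variables costs nothing in the exponent. A loss occurs only when auxiliary variables are differentiated.

### 3.3. Sharpness

The next result bounds the minimum in (4) from below, so it applies to every quadratic model on the POD space.

**Theorem 2.** *For each integer $\mu\ge0$ there are a PDE on the circle, a quadratic lifting of auxiliary order $\mu$, and a finite difference scheme with $\tau\to0$ as $h\to0$, with the following property. Let $\ell>\frac32(\mu+1)$, let $r\ge3$ be odd, and let $N\ge r$. On every uniform grid with $n\ge8N$, there are snapshots of three exact solutions that satisfy (A1)–(A3) with $\nu=1$ and*
$$\sigma_{r+1}=\dots=\sigma_{2r-1},\qquad\varepsilon_r\asymp\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}\asymp N^{-\ell},\qquad\rho\ge c\,\varepsilon_r^{\,1-\mu/\ell}.$$
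*All constants, including those in (A1)–(A3), are independent of $r$, $N$ and $n$.*

*Proof.* Put $\mathcal D=(-1)^{\lfloor\mu/2\rfloor}\partial_x^\mu$. On $\mathbb R/2\pi\mathbb Z$, consider
$$(\partial_t+\partial_x)s_1=(\partial_t+\partial_x)s_2=0,\qquad(\partial_t+\partial_x)s_3=s_1\mathcal D(s_1s_2)-\mathcal Ds_3 .$$
Append $w_4=s_1s_2$, and let $\mathcal T^\dagger$ delete it. The cubic term becomes $w_1\mathcal Dw_4$, and $\partial_tw_4=-w_1\partial_xw_2-w_2\partial_xw_1$. So $m=\mu$, and we take $b=\mu+1$.

Define $\mathbf f$, $\mathbf Q$ and $\mathcal D_h$ by replacing each $\partial_x$ with the centered difference. Then

$$(\mathbf F-\mathbf Q)(\mathbf v)=\big(0,\,0,\,\mathbf v_1\mathcal D_h(\mathbf v_1\mathbf v_2-\mathbf v_4),\,0\big).\tag{8}$$

Since $H^{\mu+1}\subset C^{\mu,1/2}$, we have $\tau\to0$.

*Data.* Let $\Xi$ consist of $J=(r-1)/2$ odd integers in $[N,2N]$. Put $\epsilon=N^{-\ell}$ and
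$$\psi_t(x)=\epsilon\sqrt{2/J}\sum_{\xi\in\Xi}\cos\xi(x-t).$$
For $\theta\in\{-1,0,1\}$, the field $(\theta,\psi_t,\theta^2\psi_t,\theta\psi_t)$ is a lifted solution. These solutions are uniformly bounded in $H^\ell$ and uniformly Lipschitz in time. Sample each at the same even number, greater than $4N$, of equispaced times in $[0,2\pi)$. Then (A1)–(A3) hold uniformly.

*POD space.* Let $\hat\psi_t\in\mathbb R^{2J}$ contain the coefficients of $\psi_t$ in the orthonormal modes $\sqrt2\cos\xi x$ and $\sqrt2\sin\xi x$. Over the sample times, these coefficients have mean zero and covariance $\epsilon^2I/(2J)$. The nonzero values of $\sigma_i^2$ are therefore $2/3$, from the first component, and $\epsilon^2/(2J)$ times the eigenvalues of
$$\begin{pmatrix}1&2/3&0\\2/3&2/3&0\\0&0&2/3\end{pmatrix},$$
each repeated $2J$ times. These eigenvalues are $(5+\sqrt{17})/6>2/3>(5-\sqrt{17})/6$. This proves the claims about the singular values.

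The leading unit eigenvector is $(c_1,c_2,0)$ with $c_1,c_2>0$. With $\chi_\theta=c_1+c_2\theta^2$, the projected snapshots are $(\theta,c_1\chi_\theta\psi_t,c_2\chi_\theta\psi_t,0)$. Their reduced coordinates are $(\theta,\chi_\theta\hat\psi_t)$.

*Lower bound.* Let $\mathbf d_t\in\mathbb R^{2J}$ contain the coefficients of $\mathcal D_h\psi_t$. Since $n\ge8N$, we have $|\mathbf d_t|\ge(N/2)^\mu\epsilon$. By (8), the last $2J$ coordinates of the residual of any quadratic model have the form
$$R(\theta,t)=c_1c_2\theta^2\chi_\theta\mathbf d_t-\tilde q(\theta,\chi_\theta\hat\psi_t),$$
where $\tilde q$ is a polynomial of degree at most two.

The frequencies are odd, so replacing $t$ by $t+\pi$ changes the signs of $\hat\psi_t$ and $\mathbf d_t$. Hence, for fixed matrices $A_0$ and $A_1$,
$$\frac{R(\theta,t)-R(\theta,t+\pi)}{2\chi_\theta}=c_1c_2\theta^2\mathbf d_t-(A_0+\theta A_1)\hat\psi_t .$$
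The second difference of the right side over $\theta=-1,0,1$ is $2c_1c_2\mathbf d_t$. So $\mathbf d_t$ is a combination of six residual vectors with absolute constants as coefficients. Squaring and averaging over $t$ gives $\rho\ge cN^\mu\epsilon=c\,\epsilon^{1-\mu/\ell}$. ∎

Letting $N\to\infty$ on sufficiently fine grids shows that the exponent in (6) cannot be increased, even if the whole tail is used. In this example $\varepsilon_j\asymp\sqrt{j/r}\,\varepsilon_r$ for $j\le r$, so the sum in (6) cannot be shortened to $o(r)$ terms.

The term $\tau$ is also needed. Discretize $\partial_ts=0$ by $\mathbf f(\mathbf s)=h^p\mathbf s^3$, use the identity lifting, and take the constant snapshots $1,2,3,4$. With $r=1$, there is no projection error and $\rho\asymp h^p$.

## 4. Prediction error

### 4.1. The residual does not control predictions

**Example 1.** Consider
$$\partial_ts_1=\partial_ts_2=\partial_ts_3=0,\qquad\partial_ts_4=s_1^2s_2-\tfrac{35}{12}s_2-s_3,$$
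which becomes quadratic on appending $w_5=(s_1-\frac53)s_2$. With $\theta=1+\cos\lambda$ and small $\epsilon>0$, take the spatially constant steady states
$$s=\Big(\theta,\ \epsilon\theta,\ \epsilon\big(\theta^3-\tfrac{35}{12}\theta\big),\ \sin\lambda\,\sqrt{1+\epsilon^2\theta}\Big).$$
Sample at $\lambda=2\pi k/K$, where $K\ge8$ is a multiple of four.

The sample means of $\theta^2,\theta^3,\theta^4$ are $3/2$, $5/2$, $35/8$. Hence $s_3$ and $w_5$ are orthogonal to $\theta$ over the sample. By parity, $s_4$ is orthogonal to all other components. So for $r=2$ the POD projection sets $s_3$ and $w_5$ to zero, and $\sigma_3\asymp\epsilon$.

The time derivative data are $\dot\theta=0$ and $\dot s_4=\epsilon(\theta^3-\frac{35}{12}\theta)$. Since $s_4^2=(2\theta-\theta^2)(1+\epsilon^2\theta)$, they are fitted exactly by
$$\dot\theta=0,\qquad\epsilon\,\dot s_4=\big(2-\tfrac{35}{12}\epsilon^2\big)\theta+(2\epsilon^2-1)\theta^2-s_4^2 .$$
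This is the unique minimizing vector field, because the even regressors $\theta,\theta^2,s_4^2$ and the odd regressors $s_4,\theta s_4$ are linearly independent on the sample.

Start the learned model at the training snapshot $\lambda=3\pi/2$. Then
$$\epsilon\,\dot s_4=1-\tfrac{11}{12}\epsilon^2-s_4^2,\qquad s_4(0)=-\sqrt{1+\epsilon^2}.$$
The solution blows up at a time of order $\epsilon\log(1/\epsilon)$, although $\rho=0$ and the true solution is constant.

### 4.2. Constrained operator inference

Let $\nu\ge1$ be an integer and $Y=[0,T]\times[0,1]^{\nu-1}$. For $y=(t,\lambda)\in Y$, let $w(y)=\mathcal T(s(t,\lambda))$ be lifted solutions whose initial conditions depend on $\lambda$. Fix $0<\gamma\le1$, $p>0$, and integers satisfying
$$b_0\ge a,\qquad b\ge\max(p,\ b_0+\operatorname{ord}Q),\qquad b>1+\nu/2,\qquad\ell>24b/\gamma .$$
We keep (A1) and (A2), with $\mathcal M=w(Y)$, and replace (A3) by the following assumptions.

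**(B1)** We have $w\in C^{\ell+1}(Y;\mathcal X)$. The snapshots are taken at quasi-uniform points $y_k\in Y$ with spacing $h_Y$.

**(B2)** For $v\in\mathcal B$, $\|\mathbf F(\bar v)-\overline{F(v)}\|_h\le Ch^p$.

**(B3)** There are $\Lambda\ge0$ and an inner product with $\|u\|_{L^2}\le\|u\|_*\le C\|u\|_{H^{b_0}}$ such that
$$\langle DQ(v)u,u\rangle_*\le\Lambda\|u\|_*^2\qquad(v\in\mathcal B,\ u\in\mathcal X).$$

The Gårding inequality (B3) concerns only the lifted PDE. Section 5 verifies it for two classes of equations.

Given a tolerance $\omega$, choose $r\ge1$ with $\sigma_{r+1}\le\omega\le\sigma_r$. Put $\mathcal U=\mathcal I\mathbf U_r$, and define the Gram matrix $\mathbf M$ by $z^\top\mathbf Mz=\|\mathcal Uz\|_*^2=:|z|_*^2$. Let $\|q\|$ be the Euclidean norm of all coefficients of $q$. With $\beta=\omega^{\gamma/2}$, solve

$$\min_q\ \frac1K\sum_k|q(\hat w_k)-\hat w_k'|^2+\omega^2\|q\|^2\tag{9}$$

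subject to

$$\mathbf M\,Dq(z)+Dq(z)^\top\mathbf M\preceq2\Lambda\mathbf M\tag{10}$$

at the points $z=\hat w_k\pm\beta\mathbf 1_i$, where $\mathbf 1_1,\dots,\mathbf 1_r$ are the coordinate vectors.

This is a strictly convex problem with finitely many linear matrix inequalities. It uses the same basis and solver evaluations as (4).

### 4.3. Theoretical results

Assume from now on that $h^p\le\omega$, that $h_Y\le\omega^\gamma$, and that $\omega$ is sufficiently small. Constants are also independent of $\omega$. Put
$$\Gamma=\omega^{-b/\ell}\le\beta^{-1/12},\qquad\hat w(y)=\mathbf U_r^*\bar w(y),\qquad\zeta=w-\mathcal U\hat w .$$

**Lemma 4.**

*(i) We have $\|\mathcal Uz\|_{H^b}\le C\Gamma|z|$, $\ C^{-1}|z|\le|z|_*\le C\Gamma|z|$, and $r\le C\Gamma^2$.*

*(ii) If $\|\phi\|_{H^\ell(Y)}\le B$ and the root mean square of the values $\phi(y_k)$ is at most $\omega B$, then $\|\phi\|_{C^1(Y)}\le C\omega\Gamma B$.*

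*(iii) On all of $Y$, $\|\zeta\|_{H^b}+\|\partial_t\zeta\|_{H^b}\le C\omega\Gamma^2$.*

*Proof.* (i) We can write $\mathbf U_rz=\mathbf Wg$ with $|g|\le|z|/\sigma_r$. Hence $\|\mathcal Uz\|_{H^\ell}\le M_0|z|/\omega$, and Lemma 1 gives both upper bounds on the norms.

By (5), $|z|\le C|z|_*+Ch^\ell\omega^{-1}|z|$. The last term can be absorbed because $h^\ell\le\omega^2$.

By the Sobolev embedding, each row of $\mathbf U_r$ has Euclidean norm at most $C\Gamma$. The squared row norms sum to $nr$, so $r\le C\Gamma^2$.

(ii) Since $h_Y^\ell\le\omega$, inequality (5) on $Y$ gives $\|\phi\|_{L^2}\le C\omega B$. Interpolate and use $H^b(Y)\subset C^1(Y)$.

(iii) Write $\zeta=(w-\mathcal I\bar w)+\mathcal I(I-\mathbf P_r)\bar w$. By Lemma 1, the first term and its time derivative have $H^b$ norm at most $Ch^{\ell-b}\le C\omega$.

For a unit vector $u\in H^b$, put $\phi(y)=\langle\mathcal I(I-\mathbf P_r)\bar w(y),u\rangle_{H^b}$. By (i) and (B1), $\|\phi\|_{H^\ell(Y)}\le C\Gamma$. By Lemmas 1 and 2(i), neither of which uses (A3), its root mean square over the sample is
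$$\max_{|g|=1}\langle\mathcal I\mathbf Eg,u\rangle_{H^b}\le C\sigma_{r+1}^{\,1-b/\ell}\le C\omega\Gamma .$$
Apply (ii) with $B=C\Gamma$ and take the supremum over $u$. ∎

**Lemma 5.** *Problem (9)–(10) has a unique minimizer $\hat q$, and*
$$\sup_{y\in Y}|\hat q(\hat w(y))-\partial_t\hat w(y)|\le C\omega\Gamma^5 .$$

*Proof.* Let $\mathcal Lv\in\mathbb R^r$ be the coordinates of the $*$-orthogonal projection of $v$ onto the range of $\mathcal U$. Then $\mathcal L\mathcal U=I$ and $|\mathcal Lv|\le C\|v\|_*$. Consider the quadratic model $q_*(z)=\mathcal LQ(\mathcal Uz)$.

*Feasibility.* At a constraint point $z=\hat w_k\pm\beta\mathbf 1_i$, Lemma 4 gives
$$\|\mathcal Uz-w_k\|_{H^b}\le C\omega\Gamma^2+C\beta\Gamma\le\eta .$$
Thus $\mathcal Uz\in\mathcal B$. For every $z'$, (B3) gives
$$z'^\top\mathbf M\,Dq_*(z)z'=\langle DQ(\mathcal Uz)\mathcal Uz',\mathcal Uz'\rangle_*\le\Lambda|z'|_*^2 .$$
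So $q_*$ is feasible. The objective is coercive and strictly convex, so a unique minimizer exists.

*Objective at $q_*$.* The linear and bilinear parts of $Q$ are bounded from $H^b$ to $H^{b_0}$. Each of the at most $1+r+r^2$ coefficient columns of $q_*$ therefore has norm at most $C\Gamma^2$. Hence $\|q_*\|\le Cr\Gamma^2\le C\Gamma^4$.

Since $\partial_tw=Q(w)$,
$$|q_*(\hat w)-\partial_t\hat w|=\big|\mathcal L\big(Q(w-\zeta)-Q(w)+\partial_t\zeta\big)\big|\le C\omega\Gamma^2 .$$
The field $w_k-\zeta(y_k)$ has grid values $\mathbf P_r\bar w_k$, and the segment joining it to $w_k$ lies in $\mathcal B$. Along this segment, $F=Q\circ\Phi$ is Lipschitz from $H^b$ to $C^0$. Using (B2) and $F(w_k)=\partial_tw(y_k)$, we obtain

$$|\hat w_k'-\partial_t\hat w(y_k)|\le Ch^p+C\|\zeta(y_k)\|_{H^b}\le C\omega\Gamma^2 .\tag{11}$$

The objective at $q_*$ is therefore at most $C\omega^2\Gamma^8$.

*The minimizer.* The same bound holds at $\hat q$, so $\|\hat q\|\le C\Gamma^4$. Together with (11), it also shows that $\varphi=\hat q(\hat w)-\partial_t\hat w$ has root mean square at most $C\omega\Gamma^4$ over the sample.

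The function $\hat w$ is bounded in $C^{\ell+1}(Y;\mathbb R^r)$ independently of $r$. Hence all derivatives of $\varphi$ up to order $\ell$ are bounded by $C\Gamma^4$. Apply Lemma 4(ii) to $u\cdot\varphi$ for each unit vector $u\in\mathbb R^r$. ∎

**Theorem 3.** *Assume (A1), (A2) and (B1)–(B3). There are $\omega_0>0$ and $C$, independent of $n$, $K$, $r$ and $\omega$, with the following property. Suppose*
$$\omega\le\omega_0,\qquad\sigma_{r+1}\le\omega\le\sigma_r,\qquad h^p\le\omega,\qquad h_Y\le\omega^\gamma,$$
*and let $\hat q$ solve (9)–(10). For every $\lambda\in[0,1]^{\nu-1}$, the solution of $\dot z=\hat q(z)$ with $z(0)=\hat w(0,\lambda)$ exists on $[0,T]$, and*
$$\|\mathcal Uz(t)-w(t,\lambda)\|_{H^b}+\|\mathcal T^\dagger(\mathcal Uz(t))-s(t,\lambda)\|_{L^\infty}\le C\omega^{\,1-7b/\ell}\qquad(0\le t\le T).$$

*Proof.* The Jacobian $D\hat q$ is affine in $z$, so (10) holds on the convex hull of the constraint points. This hull contains the ball of radius $\beta/\sqrt r\ge c\beta^{13/12}$ around each $\hat w_k$. Every $\hat w(y)$ is within $Ch_Y\le C\beta^2$ of some $\hat w_k$. For small $\omega$, therefore, (10) holds on the ball of radius $\beta^{3/2}$ around every $\hat w(y)$.

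Put $\delta(t)=z(t)-\hat w(t,\lambda)$. As long as $|\delta|\le\beta^{3/2}$, integrating (10) along the segment from $\hat w$ to $z$ gives
$$\frac12\frac{d}{dt}|\delta|_*^2\le\Lambda|\delta|_*^2+|\hat q(\hat w)-\partial_t\hat w|_*\,|\delta|_* .$$
Since $\delta(0)=0$, Lemmas 4(i) and 5 and Gronwall's inequality yield
$$|\delta|\le C|\delta|_*\le CTe^{\Lambda T}\omega\Gamma^6 .$$
Because $6b/\ell<1/4$, the right side is $o(\omega^{3/4})$, whereas $\beta^{3/2}\ge\omega^{3/4}$. For small $\omega$, the solution thus never reaches the boundary of the ball, and it exists on $[0,T]$.

Finally,
$$\|\mathcal Uz-w\|_{H^b}\le C\Gamma|\delta|+\|\zeta\|_{H^b}\le C\omega\Gamma^7 .$$
The Sobolev embedding and the smoothness of $\mathcal T^\dagger$ give the bound in the original variables. ∎

No $r$-dimensional subspace approximates the lifted snapshots with root mean square error below $\sigma_{r+1}$. With $\omega=\sigma_{r+1}$, Theorem 3 attains this level up to a loss in the exponent that tends to zero as the regularity increases. It needs only $K\asymp\omega^{-\gamma\nu}$ snapshots, and $\gamma$ can be arbitrarily small for smooth families.

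Example 1 satisfies the same assumptions uniformly in $\epsilon$, after rescaling $\lambda$ and repeating the snapshots in time. So the theorem is false for the unmodified problem (4).

## 5. Applications

### 5.1. Reaction–diffusion equations and the FitzHugh–Nagumo system

Consider $\partial_ts_i=\kappa_i\Delta s_i+f_{0,i}(s)$ with $\kappa_i\ge0$. Suppose that the lifting appends variables to $s$, that $\mathcal T^\dagger$ deletes them, and that $\mathcal J(s)$ is affine and $\mathcal J(s)f_0(s)$ quadratic in $w$. Then $Q$ can be written so that only the original variables are differentiated. Hence $\mu=0$, and Theorem 1 gives $\rho\le\tau+C\varepsilon_r$.

Condition (B3) holds on a torus, or with homogeneous Neumann conditions on the diffusing components. To see this, take
$$\|u\|_*^2=\|u\|_{L^2}^2+\sum_{\kappa_i>0}\|\nabla u_i\|_{L^2}^2,\qquad X^2=\sum_{\kappa_i>0}\|\Delta u_i\|_{L^2}^2 .$$
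For $v\in\mathcal B$, we have $\|DQ(v)u\|_{L^2}\le C(X+\|u\|_{L^2})$. For the original components, $(DQ(v)u)_i=\kappa_i\Delta u_i+O(|u|)$. Integration by parts and Young's inequality give
$$\langle DQ(v)u,u\rangle_*\le-cX^2+CX\|u\|_{L^2}+C\|u\|_{L^2}^2\le\Lambda\|u\|_*^2 .$$
So Theorem 3 applies to smooth families of solutions.

For the FitzHugh–Nagumo lifting in [1], the auxiliary variable is $w_3=s_1^2$. It occurs only in the terms $w_3$, $w_1w_3$ and $w_3^2$, so $m=0$. If $\mathbf Q$ uses the diffusion matrix of the solver, then $\mathbf F-\mathbf Q$ equals $G$ at every node and $\tau=0$. We may take $b=1$, $\nu=1$, $\ell=2$ and $\mathcal X=H^2(0,1)^3$. For Lipschitz trajectories bounded in $H^2$, once $\sigma_{r+1}\le\sigma_*$,
$$\rho\le C\big(\sigma_{r+1}^2+\dots+\sigma_{2r}^2\big)^{1/2}.$$

The experiments in [1] also use a boundary input and a separate basis for each variable. The input terms cancel in $\mathbf F-\mathbf Q$ and only add regressors. For separate bases, Lemma 2(i) applies to each variable, and the proof of Theorem 1 goes through with $\varepsilon_j^2$ summed over the variables.

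### 5.2. The Euler equations

The specific volume transformation in [1] is invertible, so it has no auxiliary components. For smooth flows away from vacuum and consistent schemes of order $p$, Theorem 1 gives
$$\rho\le Ch^p\qquad\text{whenever }\sigma_{r+1}\le\sigma_* .$$
The residual therefore tends to zero under mesh refinement at a fixed, sufficiently large $r$.

For one-dimensional periodic isentropic flow with adiabatic exponent $1+2\kappa$, use the classical variables $w=(u,c/\kappa)$, where $u$ is the velocity and $c$ the sound speed [18]. Then
$$\partial_tw=-\begin{pmatrix}w_1&\kappa w_2\\ \kappa w_2&w_1\end{pmatrix}\partial_xw .$$
The matrix is symmetric, so integration by parts gives (B3) in $L^2$. Theorem 3 applies on time intervals where the family of solutions stays smooth.

## 6. Conclusions

The worst-case Lift & Learn residual is governed by the consistency error, the first $r$ discarded singular values, and the order to which auxiliary variables are differentiated. The resulting bound is sharp and uniform in the mesh, the sampling rate and the reduced dimension. A small residual alone does not give accurate trajectories. Under a Gårding inequality, regularization and convex Jacobian constraints do, across a whole smooth family of initial conditions.

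We have not optimized the exponent in Theorem 3 or tested the constrained problem numerically. It remains open whether regularization alone suffices. It is also open whether Theorem 3 extends to state-dependent symmetrizers, such as that of the full Euler equations in specific volume variables.
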